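\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\LARGE A Short Solution of the Bellman Equation\\[4pt] for Managing Volunteer Engagement}\\[12pt]
{\small Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
\noindent An organization staffed by volunteers must decide when it is worth paying to attract more of them. Ata, Tongarlak, Lee, and Field approximate this decision by an average cost drift-rate control problem for a reflected Ornstein--Uhlenbeck process. The drift rate lies in a compact interval, its cost is piecewise linear, convex, and increasing, and the idleness penalty exceeds every slope of that cost. They prove that the Bellman equation has an increasing solution and that a nested threshold policy is optimal. We give a short proof of both results. The Bellman equation is linear where the workload is too high for engagement to pay, so its condition at infinity can be met by an explicit function. We continue that function back to the origin and choose the average cost by the intermediate value theorem. This takes one page and replaces an analysis of eighteen lemmas. The proof needs no sign condition on the baseline drift, and it gives optimality among all non-anticipating policies.
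\end{abstract}

\section{Introduction} \label{sec:intro}

Food banks and similar organizations have a fixed number of shifts to fill, and the volunteers who fill them sign up when they please. Newsletters, orientations, and outreach events bring in more sign-ups, but each has a price. \citet{ATLF} studies when each such activity should be used. In its heavy traffic approximation, the sign-up list is summarized by a one-dimensional workload. The workload is mean reverting and is reflected at zero, where the organization pays a penalty for idleness. Each of finitely many activities raises the drift of the workload by a fixed amount, at a positive cost per unit of drift that is lower than the penalty. The conclusion is that long-run average cost is minimized by a nested threshold policy: each activity is used when the workload is below its own threshold, and cheaper activities have higher thresholds.

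That conclusion rests on two theorems. Theorem~1 of \citet{ATLF} produces an increasing solution of the Bellman equation, and Theorem~2 verifies that the resulting policy is optimal in a class of stationary Markov policies. Almost all of the work lies in the first. The Bellman equation is a first-order differential equation with an unknown constant $\beta$ and two boundary conditions, one at zero and one at infinity. The original proof imposes the condition at zero and integrates forward. Trajectories with the wrong $\beta$ then escape to $+\infty$ or $-\infty$. One has to classify their shapes, show that both kinds occur, and study the borderline between them. This takes eighteen lemmas and three corollaries (Sections~F and~G of the online supplement; all numbering refers to the arXiv version).

In this paper, we prove both theorems by integrating in the opposite direction. No activity is used when the workload is high, so there the Bellman equation is linear and has an explicit solution with the right limit. We take this solution as the starting point. What remains is a continuous scalar equation for $\beta$, which has a root in an explicit interval. Monotonicity follows from a sign check at a single point.

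Methodologically, the gain is that every trial solution satisfies the condition at infinity by construction. There are no divergent trajectories to classify, no comparison between different values of $\beta$, and no case distinctions on the signs of the drift rates. Beyond calculus, the existence proof uses only the Picard--Lindel\"of theorem, with continuous dependence, on one compact interval. We also verify optimality against all non-anticipating policies, an extension that \citet{ATLF} anticipates but does not carry out.

\paragraph{Literature Review.}
The closest work is \citet{ATLF}, to which the model, the threshold policy, and the main statements below are due. None of its lemmas is used here. The companion paper \citet{ALT} treats a model with holding costs and no mean reversion, again by integrating forward and classifying trajectories. The proof of its Lemma~8 solves the linear equation in the tail explicitly, in order to check the growth of a solution that has already been selected. We use the tail solution to construct the candidates in the first place.

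Both papers belong to a stream of work on drift-rate control. Writing the Bellman equation in terms of the convex conjugate of the cost goes back to \citet{GH} and \citet{AHS}. The latter paper works on a bounded interval and finds the average cost from a scalar equation, and our verification follows the standard It\^o argument given there. \citet{GW} incorporates abandonments, \citet{ALS} obtains nested thresholds for volunteer staffing in gleaning operations, and \citet{XY} studies a discounted problem with mean reversion and an idleness penalty. For a problem with one threshold and no mean reversion, \citet[Appendix~D.1]{AHSi} gives a solution pieced together from two explicit branches.

Lastly, following a saddle path backward from its limit is a classical device. It is known in computational economics as reverse shooting or backward integration; see \citet{Judd} and \citet{BS}. Our contribution is to show that, with an exact tail to start from, it yields a complete and elementary proof for the present problem.

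\section{Model} \label{sec:model}

We start from the workload problem of \citet[Section~3]{ATLF}. Its derivation from a queueing network plays no part in the proofs. There are $L\ge1$ engagement activities. Activity $l$ adds $\eta_l$ to the baseline drift $\theta_0$ and costs $c_l$ per unit of drift. The variance parameter is $\sigma^2$, the rate of mean reversion is $\kappa$, and the idleness penalty is $p$. Throughout, we assume that
\begin{align}
\sigma,\kappa,\eta_1,\dots,\eta_L>0, \qquad 0<c_1<\dots<c_L<p, \qquad \theta_0\in\mathbb{R}. \label{eqn:assump}
\end{align}
These are the assumptions of \citet{ATLF}, except that $\theta_0<0$ there. Put $\theta_l=\theta_0+\eta_1+\dots+\eta_l$ and $A=[\theta_0,\theta_L]$. The cost of control $c:A\to[0,\infty)$ is the continuous function with $c(\theta_0)=0$ and slope $c_l$ on $(\theta_{l-1},\theta_l)$.

Fix an initial workload $w\ge0$. A \emph{policy} is a progressively measurable process $\theta(\cdot)$ with values in $A$, together with continuous adapted processes $W$ and $U$ such that
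\begin{align}
&W(t)=w+X(t)+\int_0^t\big(\theta(s)-\kappa W(s)\big)\,ds+U(t)\ge0, \quad t\ge0, \label{eqn:W}\\
&U \mbox{ is nondecreasing}, \quad U(0)=0, \quad \int_0^\infty 1_{\{W(s)>0\}}\,dU(s)=0. \label{eqn:U}
\end{align}
The processes may live on any filtered probability space satisfying the usual conditions, and $X$ is a $(0,\sigma^2)$ Brownian motion for that filtration with $X(0)=0$. The cumulative cost is
\begin{align*}
\xi(t)=\int_0^t c(\theta(s))\,ds+p\,U(t),
\end{align*}
and the objective is to minimize $\limsup_{t\to\infty}\E[\xi(t)]/t$.

\section{Solution to the Workload Problem} \label{sec:solution}

The Bellman equation for an average cost $\beta$ and a relative value function $f$ reads
\begin{align}
\beta=\min_{x\in A}\Big\{\tfrac12\sigma^2f''(z)+(x-\kappa z)f'(z)+c(x)\Big\}, \quad z\ge0, \label{eqn:f}
\end{align}
where $f'$ must increase from $f'(0)=-p$ to the limit $0$. To remove the minimum, let $\phi(y)=\max_{x\in A}\{yx-c(x)\}$, and let $\psi(y)$ be the smallest maximizer. The function being maximized equals $\theta_0y$ at $x=\theta_0$, and its successive slopes are $y-c_1>\dots>y-c_L$. Hence
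\begin{align}
\phi(y)=\theta_0y+\sum_{l=1}^L\eta_l(y-c_l)^+, \qquad \psi(y)=\theta_0+\sum_{l=1}^L\eta_l1_{\{y>c_l\}}. \label{eqn:phipsi}
\end{align}
In particular,
\begin{align}
\phi \mbox{ is Lipschitz}, \qquad \phi(y)\ge\theta_0y \mbox{ for all } y, \qquad \phi(y)=\theta_0y \mbox{ for } y\le c_1. \label{eqn:props}
\end{align}
In terms of $v=p+f'$, the task is to find $\beta>0$ and $v\in C^1[0,\infty)$ with
\begin{align}
&\beta=\tfrac12\sigma^2v'(z)+\kappa z\,(p-v(z))-\phi(p-v(z)), \quad z\ge0, \label{eqn:bell1}\\
&v(0)=0, \qquad v \mbox{ strictly increasing}, \qquad \lim_{z\to\infty}v(z)=p. \label{eqn:bell2}
\end{align}

Our first result contains Theorem~1 of \citet{ATLF}. Its proof, which is the main point of this paper, is in Appendix~\ref{app:bellman}.

\begin{theorem} \label{thm:bellman}
Under (\ref{eqn:assump}), there exist $\beta^*>0$ and $v\in C^1[0,\infty)$ that satisfy (\ref{eqn:bell1})--(\ref{eqn:bell2}), with $v'(z)>0$ for every $z\ge0$.
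\end{theorem}

Consequently, $f(z)=\int_0^z(v(s)-p)\,ds$ solves (\ref{eqn:f}) with $\beta=\beta^*$, and the minimum there is attained at
\begin{align*}
\theta^*(z)=\psi(p-v(z)).
\end{align*}
The candidate policy uses the drift rate $\theta(t)=\theta^*(W(t))$.

\subsection{The Nested Threshold Policy and Its Optimality} \label{sub:policy}

Because $v$ maps $[0,\infty)$ increasingly onto $[0,p)$, the thresholds $\tau_l=v^{-1}(p-c_l)$ are well defined and satisfy $\tau_1>\dots>\tau_L>0$. The inequality $p-v(z)>c_l$ holds exactly when $z<\tau_l$, so (\ref{eqn:phipsi}) gives
\begin{align}
\theta^*(z)=\theta_0+\sum_{l=1}^L\eta_l1_{\{z<\tau_l\}}. \label{eqn:policy}
\end{align}
That is, activity $l$ is used precisely when the workload is below $\tau_l$. The next theorem and its corollary are proved in Appendix~\ref{app:policy}.

\begin{theorem} \label{thm:policy}
Assume (\ref{eqn:assump}) and let $w\ge0$. Every policy satisfies $\E[\xi(t)]\ge\beta^*t-pw$ for all $t\ge0$. A policy with $\theta(t)=\theta^*(W(t))$ exists, and any such policy satisfies $\E[\xi(t)]/t\to\beta^*$ as $t\to\infty$. Thus, the minimal average cost is $\beta^*$, and the nested threshold rule (\ref{eqn:policy}) attains it.
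\end{theorem}

\begin{corollary} \label{cor:unique}
Under (\ref{eqn:assump}), the pair $(\beta^*,v)$ is the only solution of (\ref{eqn:bell1})--(\ref{eqn:bell2}).
\end{corollary}

\citet{ATLF} admits only stationary Markov policies whose drift rate, for large workloads, is at most the largest negative $\theta_l$. When $\theta_0<0$, the rule (\ref{eqn:policy}) belongs to that class, because it equals $\theta_0$ on $[\tau_1,\infty)$. Theorem~\ref{thm:policy} therefore contains Theorem~2 of that paper.

For completeness, we also recover the piecewise formula for $v$ in its Proposition~3, with the Gaussian integral left unevaluated; see Appendix~\ref{app:formula}. Set $\tau_0=\infty$, $\tau_{L+1}=0$, $c_{L+1}=p$, and
\begin{align}
m_l(z)=\exp\Big\{\frac{2\theta_lz-\kappa z^2}{\sigma^2}\Big\}, \quad l=0,\dots,L. \label{eqn:m}
\end{align}

\begin{proposition} \label{prop:formula}
Under (\ref{eqn:assump}), if $1\le l\le L+1$ and $\tau_l\le z<\tau_{l-1}$, then
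\begin{align*}
v(z)=p-c_l\,\frac{m_{l-1}(\tau_l)}{m_{l-1}(z)}+\frac{2\,(\beta^*-c(\theta_{l-1}))}{\sigma^2\,m_{l-1}(z)}\int_{\tau_l}^z m_{l-1}(s)\,ds.
\end{align*}
\end{proposition}

\section{Concluding Remarks} \label{sec:conc}

Every engagement activity has a positive unit cost, so an organization with a long enough sign-up list should use none of them. This fact supplies an exact solution of the Bellman equation near infinity, and the rest of the solution is found on a compact interval.

The proof of Theorem~\ref{thm:bellman} uses the cost of control only through (\ref{eqn:props}). It therefore applies without change to any continuous cost on $A$ with $c(\theta_0)=0$ and $c(x)\ge c_1(x-\theta_0)$ for some $c_1>0$. It does not cover a cost such as $(x-\theta_0)^2$, for which the equation has no linear tail. All of our results concern the diffusion model. We do not address the conjecture of \citet{ATLF} that the threshold policy is asymptotically optimal for the underlying queueing network.

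\appendix
\numberwithin{equation}{section}

\section{Solution to the Bellman Equation} \label{app:bellman}

We use the following form of the Picard--Lindel\"of theorem \citep[Chapter~1]{CL}. Let $F(z,y,\beta)$ be continuous on $[0,b]\times\mathbb{R}^2$ and Lipschitz in $y$, uniformly in $(z,\beta)$. Then the problem $u'=F(z,u,\beta)$, $u(b)=y_0$ has exactly one $C^1$ solution on $[0,b]$, and $u(0)$ depends continuously on $(y_0,\beta)$.

\paragraph{Proof of Theorem~\ref{thm:bellman}.}
Write $a=\sigma^2/2$ and $u=p-v$. Equation (\ref{eqn:bell1}) becomes
\begin{align}
a\,u'(z)=\kappa z\,u(z)-\phi(u(z))-\beta, \label{eqn:u}
\end{align}
and we need a solution with $\beta>0$, $u(\infty)=0$, $u(0)=p$, and $u'<0$.

\medskip\noindent\emph{Step 1: The condition at infinity.} Define the rescaled Gaussian Mills ratio
\begin{align*}
h(z)=\int_0^\infty\exp\big\{(\theta_0-\kappa z)r-\tfrac12a\kappa r^2\big\}\,dr, \quad z\ge0.
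\end{align*}
It is positive and smooth, $h'<0$, and $h(\infty)=0$ by dominated convergence. Integrating the $r$-derivative of the integrand over $(0,\infty)$ gives $(\theta_0-\kappa z)h+ah'=-1$, that is,
\begin{align}
a\,h'(z)=\kappa z\,h(z)-\theta_0h(z)-1. \label{eqn:h}
\end{align}
Let $\bar\beta=p/h(0)$, and fix $b>0$ with $\bar\beta h(b)\le c_1$. Take $\beta\in[0,\bar\beta]$. On $[b,\infty)$ we have $\beta h\le c_1$, so $\phi(\beta h)=\theta_0\beta h$, and (\ref{eqn:h}) shows that $\beta h$ solves (\ref{eqn:u}) there. Because $\phi$ is Lipschitz, this solution continues uniquely from $b$ back to $0$. We obtain a $C^1$ solution $u_\beta$ of (\ref{eqn:u}) on $[0,\infty)$ such that $u_\beta=\beta h$ on $[b,\infty)$ and $u_\beta(0)$ is continuous in $\beta$. In particular, $u_\beta(\infty)=0$.

\medskip\noindent\emph{Step 2: The condition at the origin.} For $\beta=0$, uniqueness gives $u_0\equiv0$. For $\beta=\bar\beta$, put $d=u_{\bar\beta}-\bar\beta h$. By (\ref{eqn:u}), (\ref{eqn:h}), and (\ref{eqn:props}),
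\begin{align*}
a\,d'+(\theta_0-\kappa z)\,d=\theta_0u_{\bar\beta}-\phi(u_{\bar\beta})\le0.
\end{align*}
Thus $m_0d$ is nonincreasing, where $m_0$ is the integrating factor in (\ref{eqn:m}). It vanishes at $b$, so $d(0)\ge0$, which says that $u_{\bar\beta}(0)\ge\bar\beta h(0)=p$. By the intermediate value theorem, $u_{\beta^*}(0)=p$ for some $\beta^*\in(0,\bar\beta]$. Let $u=u_{\beta^*}$.

\medskip\noindent\emph{Step 3: Monotonicity.}\footnote{This step is a local version of the sign argument in Lemmas~8 and~10 of \citet{ATLF}. Here the positivity of $u(z_0)$ comes directly from the tail.} On $[b,\infty)$ we have $u'=\beta^*h'<0$. Suppose that $u'$ has a zero, and let $z_0\in[0,b)$ be the largest one. Then $u'<0$ on $(z_0,\infty)$, and so $u(z_0)>u(\infty)=0$. Since $u'(z_0)=0$ and $\phi$ is Lipschitz, both $u$ and $\phi(u)$ change by $o(\varepsilon)$ between $z_0$ and $z_0+\varepsilon$. Subtracting (\ref{eqn:u}) at these two points gives
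\begin{align*}
a\,u'(z_0+\varepsilon)=\kappa\,u(z_0)\,\varepsilon+o(\varepsilon).
\end{align*}
This is positive for small $\varepsilon>0$, a contradiction. Hence $u'<0$ on $[0,\infty)$, and $v=p-u$ has all the required properties. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:policy}} \label{app:policy}

\emph{Lower bound.} The function $f(z)=\int_0^z(v(s)-p)\,ds$ is $C^2$, with $f'(0)=-p$, $|f'|\le p$, and $-pz\le f(z)\le0$. Given any policy, $M(t)=\int_0^tf'(W(s))\,dX(s)$ is a martingale with mean zero, because $f'$ is bounded. By (\ref{eqn:U}), $\int_0^tf'(W(s))\,dU(s)=-pU(t)$. It\^o's formula for $f(W)$ therefore gives
\begin{align}
\xi(t)=f(w)-f(W(t))+M(t)+\int_0^t\Big[\tfrac12\sigma^2f''(W)+(\theta-\kappa W)f'(W)+c(\theta)\Big]\,ds. \label{eqn:ito}
\end{align}
The integrand is at least $\beta^*$ by (\ref{eqn:f}), and $f(w)-f(W(t))\ge-pw$. Taking expectations yields $\E[\xi(t)]\ge\beta^*t-pw$.

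\medskip\noindent\emph{Upper bound.} If $\theta(t)=\theta^*(W(t))$, then the integrand in (\ref{eqn:ito}) equals $\beta^*$, so
\begin{align*}
\E[\xi(t)]\le\beta^*t+p\,\E[W(t)].
\end{align*}
For $z\ge0$ and $x\in A$, we have $2z(x-\kappa z)\le2\theta_Lz-2\kappa z^2\le\theta_L^2/(2\kappa)$. Since $\int_0^tW\,dU=0$, It\^o's formula for $W^2$ gives
\begin{align*}
W(t)^2\le w^2+Kt+2\int_0^tW(s)\,dX(s), \qquad K=\sigma^2+\frac{\theta_L^2}{2\kappa}.
\end{align*}
Stop when $W$ first reaches a level $n>w$, take expectations, and let $n\to\infty$. Fatou's lemma gives $\E[W(t)^2]\le w^2+Kt$. Hence $\E[W(t)]/t\to0$, and together with the lower bound this shows that $\E[\xi(t)]/t\to\beta^*$.

\medskip\noindent\emph{Existence of the controlled process.} If $\mu$ is a Borel function of at most linear growth, then the equation $dY=\mu(Y)\,dt+\sigma\,dB$, $Y(0)=w$, with $B$ a standard Brownian motion, has a weak solution on $[0,\infty)$ \citep[Proposition~5.3.6 and Remark~5.3.7]{KS}. Take $\mu(y)=\sgn(y)\,(\theta^*(|y|)-\kappa|y|)$, with $\sgn(0)=-1$. Put $W=|Y|$ and $X(t)=\sigma\int_0^t\sgn(Y)\,dB$. By L\'evy's characterization, $X$ is a $(0,\sigma^2)$ Brownian motion. Tanaka's formula then gives (\ref{eqn:W})--(\ref{eqn:U}) with $\theta(t)=\theta^*(W(t))$, where $U$ is the local time of $Y$ at zero. \hfill$\blacksquare$

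\paragraph{Proof of Corollary~\ref{cor:unique}.}
The preceding proof uses no property of $(\beta^*,v)$ other than (\ref{eqn:bell1})--(\ref{eqn:bell2}). So in any solution, $\beta$ is the minimal average cost, and therefore $\beta=\beta^*$. Because $\phi$ is Lipschitz, (\ref{eqn:bell1}) and $v(0)=0$ then determine $v$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:formula}} \label{app:formula}

Let $u=p-v$. On $[\tau_l,\tau_{l-1})$, we have $\psi(u)=\theta_{l-1}$ by (\ref{eqn:policy}), and so $\phi(u)=\theta_{l-1}u-c(\theta_{l-1})$. On this interval, (\ref{eqn:u}) can be written as
\begin{align*}
\tfrac12\sigma^2\,(m_{l-1}u)'=\big(c(\theta_{l-1})-\beta^*\big)\,m_{l-1}.
\end{align*}
Integrating from $\tau_l$, where $u(\tau_l)=c_l$, to $z$ gives the formula. \hfill$\blacksquare$

\end{document}
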